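\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{definition}[thm]{Definition}
\newtheorem{remark}{Remark}

\newcommand{\G}{\mathcal{G}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\tPi}{\widetilde{\Pi}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\QEDA}{\hfill\ensuremath{\blacksquare}}

\title{\LARGE\bf A Short Convergence Proof for Distributed Data Association}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sensors that observe the same targets can reconcile their labels by local
averaging. Leonardos, Zhou and Daniilidis proved that their averaging protocol
converges whenever one sensor keeps its labels fixed and has a directed path to
every other sensor. The limit does not depend on how the other sensors are
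initialized, and it is a consistent labeling if the pairwise associations are
noiseless. We derive all of these statements, under the same assumptions, from
one scalar inequality: the asymptotic distance between two runs of the protocol
at a sensor is at most its average over the neighbors of that sensor. The proof
uses the triangle inequality and the Cauchy criterion. It involves no
eigenvalues, matrix powers, series or probability.
\end{abstract}

\section{INTRODUCTION}

Data association asks which observations of different sensors come from the same
target. Matches estimated for pairs of sensors may contradict each other around a
cycle of the network. To resolve such conflicts without a central processor,
Leonardos, Zhou and Daniilidis \cite{LZD} let every sensor repeatedly average its
own labels with those suggested by its neighbors, while one distinguished sensor
holds its labels fixed.

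Their main result concerns networks in which every sensor is reachable from the
distinguished one, and it has two parts. With noiseless associations, the
protocol converges to consistent labels \cite[Theorem 5.3]{LZD}. With noisy
associations, it converges to a limit determined by the associations and the
distinguished labels \cite[Theorem 5.5]{LZD}. The two parts are proved
separately, each by finding the limit of the powers of the iteration matrix.

This paper makes two contributions.
1) We prove both parts in full by a single elementary argument. We compare two
runs of the protocol at two independent times. The upper limit of their distance
obeys a maximum principle on the sensor graph and vanishes at the distinguished
sensor, so it vanishes everywhere. Comparing a run with itself gives convergence,
with another run gives independence of the initialization, and with the true
labels gives the noiseless limit.
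2) We show that the same argument gives convergence with unequal numbers of
targets, associations that vary but converge, and messages that are delayed but
eventually refreshed.

Section \ref{sec:related} discusses earlier proofs and the ideas we borrow.
Sections \ref{sec:prelim} and \ref{sec:problem} fix the notation and the model.
The results are stated in Section \ref{sec:avg} and proved in the Appendix. No
proof relies on a cited result.

\section{RELATED WORK}\label{sec:related}

Pachauri et al.\ \cite{PKS} treated multi-way matching by a centralized spectral
relaxation. Decentralized methods include those of Aragues et al.\ \cite{AMS},
Leonardos et al.\ \cite{LZD} and Hu et al.\ \cite{HHTG}. In \cite{LZD}, the
noiseless theorem is obtained from Ger\v{s}gorin's theorem, the rank of the
Laplacian of a rooted digraph, the Jordan form and a Kronecker factorization. The
noisy theorem is obtained from the powers of a block triangular matrix.

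The latter is the classical argument for absorbing Markov chains, as presented by
Kemeny and Snell \cite{KS} and Grinstead and Snell \cite[Section 11.2]{GS}. It is
the simplest earlier route known to us. Written out for this protocol, it has
four steps:
(i) form a chain on the pairs (sensor, target) and transfer the reachability
assumption to it;
(ii) follow paths to find one exponent $k$ for which all row sums of $Q^k$ are
less than $1$, where $Q$ is the transient block;
(iii) deduce that $Q^t\to0$;
(iv) sum the series $\sum_t Q^t$, or invert $I-Q$, to produce the limit.
Azimzadeh \cite{Az} determined the least exponent in step (ii). Our proof needs
none of these steps. It stays on the sensor graph, examines a single update, and
never has to produce a candidate for the limit in the noisy case.

The discrete maximum principle that we use is classical. Doyle and Snell
\cite[Sections 1.1.5 and 1.2.4]{DS} apply it to prove uniqueness of harmonic
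functions and absorption of a random walk, and treat the convergence of repeated
averaging as a separate question. It can also be applied to eigenvectors, as in
Javaheri \cite[Lemma 3.1]{Ja}. That replaces step (ii), but one must still pass
from eigenvalues to powers and find the fixed point. Proskurnikov and Cao
\cite{PC} and Proskurnikov et al.\ \cite{PCC} reduce many multi-agent algorithms
to scalar averaging inequalities for suitable distances, and then invoke
convergence theorems for such inequalities. Our inequality \eqref{eq:step} is of
their kind.

The closest idea comes from numerical analysis. Barles and Souganidis \cite{BS},
using the half-relaxed limits of Barles and Perthame \cite{BP}, prove convergence
of monotone schemes by first taking upper and lower limits and then applying a
comparison principle. We take these two steps in the same order. What we add is
the choice of the quantity \eqref{eq:u}, for which one use of the maximum
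principle settles the existence, uniqueness and identification of the limit
together.

\section{PRELIMINARIES, NOTATION AND DEFINITIONS}\label{sec:prelim}

\subsection{Graph Theory}

Let $\G$ be a digraph with vertices $1,\dots,n$ and edge set $\E$. The
\emph{neighbors} of $i$ are the elements of $\N_i=\{j:(j,i)\in\E\}$. We call
vertex $1$ \emph{distinguished} if $\N_1=\emptyset$. The digraph contains a
\emph{rooted out-branching} if some vertex, the root, has a directed path to
every other vertex. No other vertex can reach a distinguished vertex, so when
both conditions hold the root is vertex $1$.

\subsection{Stochastic Matrices and Permutations}

A matrix with nonnegative entries is \emph{stochastic} if each row sums to $1$,
and \emph{substochastic} if each row sums to at most $1$. Permutation matrices
and doubly stochastic matrices are stochastic. We write $\mathfrak S_m$ for the
set of $m\times m$ permutation matrices, and $\norm{X}=\max_{k,l}|X_{kl}|$. For
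substochastic $S$,
\begin{equation}\label{eq:nonexp}
\norm{SX}\le\norm{X},
\end{equation}
because $|\sum_r S_{kr}X_{rl}|\le\norm{X}\sum_r S_{kr}$.

\subsection{Upper Limits}

For a bounded real array $a(s,t)$, we write
\[
\limsup_{s,t\to\infty}a(s,t)=\lim_{T\to\infty}\ \sup_{s,t\ge T}a(s,t).
\]
As for sequences, this upper limit is monotone, subadditive and unchanged by the
shift $(s,t)\mapsto(s+1,t+1)$.

\section{PROBLEM FORMALIZATION}\label{sec:problem}

We use the model of \cite{LZD}. Each of $n$ sensors observes the same $m$
targets, and $(j,i)$ is an edge of the \emph{sensor graph} $\G$ if sensor $i$
receives messages from sensor $j$. This edge carries an $m\times m$
\emph{association} $\tPi_{ij}$, which translates the target indices of $j$ into
those of $i$. In applications it is a permutation matrix, possibly a wrong one.
We allow any stochastic matrix, and assume no relation between the associations
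on different edges.

\begin{definition}[Consistency]
Labels $\Pi_{10},\dots,\Pi_{n0}\in\mathfrak S_m$ are \emph{consistent} if
\begin{equation}\label{eq:consistent}
\tPi_{ij}=\Pi_{i0}\Pi_{j0}^T\qquad\text{for all }(j,i)\in\E .
\end{equation}
The associations are \emph{noiseless} if consistent labels exist.
\end{definition}

Multiplying all labels on the right by one permutation matrix preserves
\eqref{eq:consistent}. The distinguished sensor serves to fix this permutation.

\section{DISTRIBUTED AVERAGING}\label{sec:avg}

\subsection{Algorithm}

The protocol of \cite{LZD} is
\begin{equation}\label{eq:update}
\Pi_i(t+1)=\frac{1}{|\N_i|+1}
\Bigl(\Pi_i(t)+\sum_{j\in\N_i}\tPi_{ij}\Pi_j(t)\Bigr).
\end{equation}
A \emph{run} is a solution of \eqref{eq:update} for $t=0,1,2,\dots$, started from
arbitrary real $m\times m$ matrices. If vertex $1$ is distinguished, then
$\Pi_1(t)=\Pi_1(0)$ for all $t$.

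\subsection{Properties}

Throughout this subsection, \emph{$\G$ contains a rooted out-branching and vertex
$1$ is distinguished}. Both theorems follow from one lemma, which is proved in
Appendix \ref{app:lemma}.

\begin{lemma}\label{lem:merge}
Let the associations be stochastic, and let $X$ and $Y$ be runs with
$X_1(0)=Y_1(0)$. Then, for every $i$,
\[
\norm{X_i(s)-Y_i(t)}\to0\quad\text{as }\min(s,t)\to\infty .
\]
\end{lemma}

The first consequence is the noiseless result \cite[Theorem 5.3]{LZD}.

\begin{thm}\label{thm:noiseless}
Let the associations be noiseless, with consistent labels $\Pi_{i0}$. Then every
run satisfies
\[
\lim_{t\to\infty}\Pi_i(t)=\Pi_{i0}\Pi_0,\qquad \Pi_0=\Pi_{10}^T\Pi_1(0),
\]
for all $i$. In particular, if $\Pi_1(0)\in\mathfrak S_m$, the limits are
consistent labels.
\end{thm}

The second is the result for noisy associations \cite[Theorem 5.5]{LZD}.

\begin{thm}\label{thm:noisy}
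For arbitrary stochastic associations, every run converges. Its limit depends
only on $\{\tPi_{ij}\}_{(j,i)\in\E}$ and on $\Pi_1(0)$.
\end{thm}

Both theorems are deduced in Appendix \ref{app:theorems}.

\begin{remark}
The assumption on $\G$ refers to the graph on which the protocol runs, after the
edges into vertex $1$ have been deleted. It cannot be dropped. The vertices that
are unreachable from vertex $1$ receive messages only from each other, so with
identity associations they keep any common initial value forever.
\end{remark}

Unequal numbers of targets and time-varying associations are listed as future
work in \cite{LZD}. Our proof also gives the following convergence statement in
that direction; see Appendix \ref{app:ext}. It is not needed for the theorems
above, and tolerance of delays is a well-known feature of iterations of this kind
\cite{BT}.

\begin{prop}\label{prop:ext}
For each edge $(j,i)$, let $\tPi_{ij}(t)$ be substochastic $m_i\times m_j$
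matrices converging to $\tPi_{ij}$, and let $\tau_{ij}(t)\in\{0,\dots,t\}$ tend
to infinity with $t$. Then every solution
$X_i(t)\in\mathbb R^{m_i\times m_1}$ of
\begin{equation}\label{eq:ext}
X_i(t+1)=
\frac{X_i(t)+\sum_{j\in\N_i}\tPi_{ij}(t)X_j(\tau_{ij}(t))}{|\N_i|+1}
\end{equation}
converges. Its limit depends only on $\{\tPi_{ij}\}_{(j,i)\in\E}$ and on
$X_1(0)$.
\end{prop}

\section{CONCLUSIONS AND FUTURE WORK}

When every sensor is reachable from the distinguished one, both convergence
theorems of \cite{LZD} follow from one application of the maximum principle. The
theorems assert no rate of convergence, and our proof, unlike the absorbing chain
argument, supplies no explicit one. It also does not say when rounding the noisy
limit returns the true labels. That question requires a model of the errors and
is a natural next step.

\section{APPENDIX}

\subsection{Proof of Lemma \ref{lem:merge}}\label{app:lemma}

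By \eqref{eq:nonexp} and \eqref{eq:update}, neither $\max_i\norm{X_i(t)}$ nor
$\max_i\norm{Y_i(t)}$ increases with $t$. Hence the numbers
\begin{equation}\label{eq:u}
u_i=\limsup_{s,t\to\infty}\norm{X_i(s)-Y_i(t)}
\end{equation}
are finite. Also $u_1=0$, since $X_1$ and $Y_1$ are constant and equal.

Subtracting the updates of the two runs and using \eqref{eq:nonexp} gives
\begin{multline}\label{eq:step}
(|\N_i|+1)\,\norm{X_i(s+1)-Y_i(t+1)}\\
\le\norm{X_i(s)-Y_i(t)}+\sum_{j\in\N_i}\norm{X_j(s)-Y_j(t)} .
\end{multline}
Take upper limits and cancel one $u_i$ from each side:
\begin{equation}\label{eq:sub}
|\N_i|\,u_i\le\sum_{j\in\N_i}u_j .
\end{equation}
Thus, if $u$ attains its maximum at $i$, it does so at every neighbor of $i$.
Walking backwards along a directed path from vertex $1$ to such an $i$, we find
that $\max_j u_j=u_1=0$.
\QEDA

\subsection{Proof of Theorems \ref{thm:noiseless} and \ref{thm:noisy}}
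\label{app:theorems}

For Theorem \ref{thm:noiseless}, put $Y_i=\Pi_{i0}\Pi_0$. Then $Y_1=\Pi_1(0)$,
and \eqref{eq:consistent} gives $\tPi_{ij}Y_j=Y_i$ on every edge. So $Y$ is a
constant run, and Lemma \ref{lem:merge} with $X=\Pi$ gives $\Pi_i(t)\to Y_i$.

For Theorem \ref{thm:noisy}, Lemma \ref{lem:merge} with $X=Y=\Pi$ says that each
$\Pi_i(t)$ is a Cauchy sequence, so it converges. Applied to two runs with the
same value at vertex $1$, the lemma says that their limits agree.
\QEDA

\subsection{Proof of Proposition \ref{prop:ext}}\label{app:ext}

Let $Y$ solve \eqref{eq:update} with the limiting associations and $Y(0)=X(0)$.
The proofs of Lemma \ref{lem:merge} and Theorem \ref{thm:noisy} use
stochasticity only through \eqref{eq:nonexp}, which holds for rectangular
substochastic matrices. So $Y$ converges to a limit determined by the
$\tPi_{ij}$ and $X_1(0)$.

By induction, $\norm{X_i(t)}\le\max_j\norm{X_j(0)}$ for all $i$ and $t$. Hence the
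numbers \eqref{eq:u} are finite, and replacing $\tPi_{ij}(t)$ by $\tPi_{ij}$ in
\eqref{eq:ext} causes an error that tends to zero. Since
$\tau_{ij}(s)\to\infty$,
\[
\limsup_{s,t\to\infty}\norm{X_j(\tau_{ij}(s))-Y_j(t)}\le u_j .
\]
Subtracting the updates and taking upper limits therefore gives \eqref{eq:sub}
again. As before, $\max_j u_j=u_1=0$, so $X$ converges to the limit of $Y$.
\QEDA

\end{document}
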